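\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,xspace,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\spm}{\texttt{FedSPM}\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tf}{\widetilde f}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\title{\spm Revisited: A Short Convergence Proof under Local Momentum
via Root-Mean-Square Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\spm is a federated expectation-maximization algorithm that fits a
semiparametric mixture by running local momentum SGD on a surrogate objective.
Wang, Li, Yang, and Zhang proved that it approaches stationarity of the exact
profiled objective at rate $\mathcal{O}(1/\sqrt{T})$, up to surrogate errors.
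Their proof has seven lemmas, and most of its work lies in solving a
second-moment recursion for the client drift and carrying the solution through
a descent estimate. We give a short, self-contained proof that avoids this
recursion. When the drift is measured on one client at a time in the
root-mean-square norm, a single triangle inequality bounds it, and completing
one square then gives descent. The argument recovers the full theorem, including
its dependence on momentum, local steps, and client weights, with constants no
larger and a learning-rate condition no stronger than the original ones.
\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{fedavg}, clients take several optimization
steps on their own data before a server averages the results.
Routing-prediction FL~\cite{feddrm} also learns which client should answer a new
query. Wang, Li, Yang, and Zhang~\cite{fedspm} extended this approach to clients
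with latent subpopulations. Their method, \spm, combines a density ratio model
(DRM)~\cite{anderson} with empirical likelihood (EL)~\cite{owen} and is trained
by federated expectation-maximization (EM). Their main theorem bounds the
gradient of the exact profiled objective, although the clients only run
stochastic gradient descent (SGD) with momentum on a surrogate.

The main difficulty in this theorem is \emph{client drift}: local gradients are
evaluated away from the server's iterate, and each error moves the points at
which later gradients are taken. The proof in~\cite{fedspm} controls this
feedback through a recursion for squared displacements averaged over clients.
This leads to our question: \emph{can the same bound be obtained without that
recursion?}

Earlier analyses do not directly provide such a proof. Standard nonconvex
analyses of local SGD~\cite{scaffold,fedopt,abc} also work with squared
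displacements, as do those covering local momentum~\cite{fednova} and federated
EM~\cite{fedem}. Unsquared, pathwise estimates are known for incremental
gradient methods~\cite{bt} and for local steps that reuse one sample throughout
a round~\cite{su,xiang}. Here, however, every local step has fresh noise, and
the stated rate depends on its cancellation across steps.

We keep the unsquared form of the latter estimates, but use the root-mean-square
norm, in which the noise does cancel. Let $u_i$ be the gradient of client $i$ at
the start of a round, and suppose that its local gradients have so far stayed
within distance $B$ of $u_i$. The next one is then within distance
\[
q(\|u_i\|+B)+\text{noise},
\]
where $q\le 1/3$ is the normalized learning rate. Hence
$B=\frac32(q\|u_i\|+\text{noise})$ is never exceeded, and this is the whole
drift analysis. The paper makes two contributions:
\begin{itemize}
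\item We prove Theorem~1 of~\cite{fedspm} from this observation, one completed
square, and the classical EM identity. No lemma of~\cite{fedspm} and no outside
convergence result is invoked.
\item We obtain an explicit bound that is term by term at least as strong as the
one in the original proof.
\end{itemize}
The individual tools are standard, and App.~\ref{app:related} records their
sources.

\section{Method}
\textbf{Problem Formulation.}
The model and algorithm in this section are those of~\cite{fedspm}. Client
$i\in[m]$ holds labeled samples $\{(x_{ij},y_{ij})\}_{j\in[n_i]}$ and has weight
$\rho_i\coloneqq n_i/n$, where $n\coloneqq\sum_i n_i$.

\subsection{Semiparametric Mixture Model}
The data on client $i$ follow a mixture of $C$ components with weights
$\pi_{ic}$. Component $c$ has a softmax label model $P_{ic}^{Y|X}$,
parameterized by the \emph{supervised block} $(\alpha,\beta,\theta)$. Its
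features have density
\[
\psi_{ic}(x;\phi)\coloneqq\exp\bigl(\gamma_{ic}+\xi_{ic}^\top h_{\nu_c}(x)\bigr)
\]
with respect to an unknown common baseline, where $h_{\nu_c}$ is a feature map
and $\phi\coloneqq(\gamma,\xi,\nu)$ is the \emph{DRM block}. For
$\zeta\coloneqq(\alpha,\beta,\theta,\phi,\pi)$, put
\[
p_{ijc}(\zeta)\coloneqq\pi_{ic}\,\psi_{ic}(x_{ij};\phi)\,
P_{ic}^{Y|X}(\{y_{ij}\}\mid x_{ij}),
\qquad
w_{ijc}(\zeta)\coloneqq\frac{p_{ijc}(\zeta)}{\sum_{c'}p_{ijc'}(\zeta)}.
\]

\subsection{Profile Log-EL and EM Algorithm}
EL gives the baseline a mass $r_{ij}\ge0$ at each $x_{ij}$. Let $R(\phi)$ be the
supremum of $\sum_{i,j}\log r_{ij}$ subject to $\sum_{i,j}r_{ij}=1$ and
$\sum_{i,j}r_{ij}\psi_{i'c}(x_{ij};\phi)=1$ for all $i',c$. The objective is the
negative profile log-EL,
\begin{equation}\label{eq:F}
F(\zeta)\coloneqq-R(\phi)-\sum_{i,j}\log\sum_c p_{ijc}(\zeta).
\end{equation}

\textbf{\textit{E-step.}}
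Round $t$ computes $w_{ijc}^{(t)}\coloneqq w_{ijc}(\zeta^{(t)})$ and forms
\begin{equation}\label{eq:Q}
Q^{(t)}(\zeta)\coloneqq R(\phi)+\sum_{i,j,c}w_{ijc}^{(t)}\log p_{ijc}(\zeta)
=Q_1^{(t)}(\alpha,\beta,\theta)+Q_2^{(t)}(\phi)+Q_3^{(t)}(\pi),
\end{equation}
with terms of weight zero omitted. The three summands come from the three
factors of $p_{ijc}$, and $R$ is included in $Q_2^{(t)}$. The definition
in~\cite{fedspm} differs only by the additive constant $n\log n$.

\textbf{\textit{M-step.}}
As in~\cite[Sec.~2.4]{fedspm}, the supervised block and the mixing weights are
taken to follow generalized EM updates, so that $Q_1^{(t)}+Q_3^{(t)}$ does not
decrease. For the DRM block, $Q_2^{(t)}$ is replaced by
$\widetilde Q_2^{(t)}\coloneqq\sum_i\widetilde Q_{2i}^{(t)}$, where
$\tau_{ic}^{(t)}\coloneqq\sum_j w_{ijc}^{(t)}$ and
\[
\widetilde Q_{2i}^{(t)}(\phi)\coloneqq
\sum_{j,c}w_{ijc}^{(t)}\log\psi_{ic}(x_{ij};\phi)
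-\sum_j\log\sum_{i',c}\tau_{i'c}^{(t)}\psi_{i'c}(x_{ij};\phi).
\]

\subsection{Federated Training}
Set $f^{(t)}\coloneqq-Q_2^{(t)}$, $\tf^{(t)}\coloneqq-\widetilde Q_2^{(t)}$, and
$\tf_i^{(t)}\coloneqq-\widetilde Q_{2i}^{(t)}/\rho_i$ (see
Remark~\ref{rem:conventions}), so that
\begin{equation}\label{eq:average}
\tf^{(t)}=\sum_i\rho_i\tf_i^{(t)}.
\end{equation}
Fix a learning rate $\eta>0$, a momentum $\mu\in[0,1)$, and a number $E\ge1$ of
local steps. Client $i$ starts from $\phi_{i,0}^{(t)}=\phi^{(t)}$ and
$d_{i,-1}^{(t)}=0$, and uses stochastic gradients $\widetilde g_{i,e}^{(t)}$ of
$\tf_i^{(t)}$ to compute
\[
d_{i,e}^{(t)}=\mu d_{i,e-1}^{(t)}+\widetilde g_{i,e}^{(t)},\qquad
\phi_{i,e+1}^{(t)}=\phi_{i,e}^{(t)}-\eta d_{i,e}^{(t)},\qquad 0\le e<E.
\]
The server then sets $\phi^{(t+1)}=\sum_i\rho_i\phi_{i,E}^{(t)}$. Momentum
enters the analysis through
\[
\mu_{e,s}\coloneqq\frac{1-\mu^{e-s}}{1-\mu},\qquad
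a_E\coloneqq\sum_{s=0}^{E-1}\mu_{E,s},\qquad
s_E\coloneqq\sum_{s=0}^{E-1}\mu_{E,s}^2.
\]

\subsection{Convergence Analysis}
We work under the hypotheses of~\cite{fedspm}. The starting point $\zeta^{(0)}$
is fixed and $F\ge F^*$. As the statement there presupposes, $F$ and $f^{(t)}$
are finite and differentiable in $\phi$ at the iterates, and the expectations
below exist. We write $\Ex_t$ for expectation given the history before round
$t$, which determines $\zeta^{(t)}$ and the objectives of that round. The
following hold for all $t$, with nonnegative constants
$L,\sigma,\Gamma_0,\Gamma_1,\Gamma_2$ and nonnegative sequences
$\varepsilon^{(t)},\delta^{(t)}$.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla\tf_i^{(t)}$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Stochastic gradient]\label{as:noise}
Let $\omega_{i,e}^{(t)}\coloneqq
\widetilde g_{i,e}^{(t)}-\nabla\tf_i^{(t)}(\phi_{i,e}^{(t)})$. Given the history
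before round $t$, the sequences $(\omega_{i,e}^{(t)})_{0\le e<E}$ are martingale
differences, independent across clients, with
$\Ex_t\|\omega_{i,e}^{(t)}\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Inter-client heterogeneity]\label{as:het}
$\sum_i\rho_i\|\nabla\tf_i^{(t)}(\phi^{(t)})\|^2
\le\Gamma_0+\Gamma_1\|\nabla\tf^{(t)}(\phi^{(t)})\|^2$.
\end{assumption}

\begin{assumption}[Gradient bridge]\label{as:grad}
$\Ex\|\nabla f^{(t)}(\phi^{(t)})\|^2
\le\Gamma_2\,\Ex\|\nabla\tf^{(t)}(\phi^{(t)})\|^2+\varepsilon^{(t)}$.
\end{assumption}

\begin{assumption}[Function-value bridge]\label{as:value}
\[
\Ex\bigl[f^{(t)}(\phi^{(t+1)})-f^{(t)}(\phi^{(t)})\bigr]
\le\Ex\bigl[\tf^{(t)}(\phi^{(t+1)})-\tf^{(t)}(\phi^{(t)})\bigr]+\delta^{(t)}.
\]
\end{assumption}

\begin{remark}[Conventions of the original proof]\label{rem:conventions}
We have made explicit three conditions on which the proof in~\cite{fedspm}
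relies. The monotonicity of $Q_1^{(t)}+Q_3^{(t)}$ is used in its Lemma~1. The
martingale and independence properties in Assumption~\ref{as:noise} are used in
its Lemma~5. Identity~\eqref{eq:average} is used in its Lemma~4, although the
printed definition of $\tf_i^{(t)}$ lacks the factor $1/\rho_i$. Some such
normalization is needed, since for $E=1$ and $\sigma=0$ the server takes a
gradient step on $\sum_i\rho_i\tf_i^{(t)}$ and not on $\sum_i\tf_i^{(t)}$. Our
proof never uses the formula for the surrogates, so it applies equally if one
keeps the printed $\tf_i^{(t)}$ and defines $\tf^{(t)}$ by~\eqref{eq:average}.
\end{remark}

\begin{theorem}[Explicit form of {\cite[Theorem~1]{fedspm}}]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:value} hold, and suppose that
$q\coloneqq\eta La_E$ satisfies
\begin{equation}\label{eq:step}
q\le\tfrac13,\qquad 8\Gamma_1q^2\le1.
\end{equation}
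Put $\bar\delta_T\coloneqq T^{-1/2}\sum_{t<T}\delta^{(t)}$,
$\bar\varepsilon_T\coloneqq T^{-1}\sum_{t<T}\varepsilon^{(t)}$, and
\[
V\coloneqq\frac{4L\eta\sigma^2s_E}{a_E}\sum_i\rho_i^2
+L^2\eta^2\bigl(8a_E^2\Gamma_0+12\sigma^2s_E\bigr).
\]
Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla_\phi F(\zeta^{(t)})\|^2
\le\Gamma_2\left[
\frac{4\bigl(F(\zeta^{(0)})-F^*+\sqrt T\,\bar\delta_T\bigr)}{\eta a_ET}+V
\right]+\bar\varepsilon_T.
\end{equation}
In particular, for $\eta=\Theta(1/\sqrt T)$ the left-hand side is
\[
\mathcal O\Biggl(
\frac{\Gamma_2(F(\zeta^{(0)})-F^*)}{a_E\sqrt T}
+\frac{\Gamma_2\bar\delta_T}{a_E}
+\frac{\Gamma_2L\sigma^2s_E}{a_E\sqrt T}\sum_i\rho_i^2
+\frac{\Gamma_2L^2(a_E^2\Gamma_0+\sigma^2s_E)}{T}
+\bar\varepsilon_T\Biggr).
\]
\end{theorem}

The last display is the conclusion of~\cite[Theorem~1]{fedspm}, whose condition
$q<\min\{1/3,1/\sqrt{3+8\Gamma_1}\}$ implies~\eqref{eq:step}. The explicit bound
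reached in the original proof is~\eqref{eq:main} with $12$ in place of the $8$
in $V$. App.~\ref{app:proof} contains the complete proof.

\begin{remark}[Comparison to the original proof]
Both proofs bound the drift, deduce descent, and telescope. The savings lie in
the first two steps. Lemma~6 of~\cite{fedspm} passes from gradients to
client-averaged squared displacements, derives a weighted recursion for them by
Young's inequality, solves for their maximum, and passes back to gradients.
Line~\eqref{eq:drift} and one convex average replace all of this. Lemma~7
of~\cite{fedspm} expands a three-term square, estimates two cross terms, and
verifies two rational inequalities in $q$ and $\Gamma_1$. In~\eqref{eq:square}
the cross term between gradient and drift cancels exactly, and no rational
function of $q$ arises. Finally, the single decomposition~\eqref{eq:unroll}
serves both the local iterates and the server step, so the momentum is unrolled
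only once.
\end{remark}

\section{Conclusion}
The convergence theorem for \spm follows from a triangle inequality for the local
gradients, a completed square for the server step, and the EM identity. The
argument also separates the roles of the two learning-rate conditions: $q\le1/3$
keeps each client's gradients near their initial value, while
$8\Gamma_1q^2\le1$ lets heterogeneity consume at most half of the descent. As
in~\cite{fedspm}, the two bridge conditions remain assumptions.

\begin{thebibliography}{99}
\bibitem{biased}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients.
\emph{arXiv:2008.00051}, 2020.

\bibitem{anderson}
J.~A. Anderson.
Multivariate logistic compounds.
\emph{Biometrika}, 66(1):17--26, 1979.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis.
Gradient convergence in gradient methods with errors.
\emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

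\bibitem{dlr}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 39(1):1--38, 1977.

\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{fedem}
O.~Marfoq, G.~Neglia, A.~Bellet, L.~Kameni, and R.~Vidal.
Federated multi-task learning under a mixture of distributions.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{fedavg}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~A. y~Arcas.
Communication-efficient learning of deep networks from decentralized data.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2017.

\bibitem{owen}
A.~B. Owen.
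Empirical likelihood ratio confidence regions.
\emph{The Annals of Statistics}, 18(1):90--120, 1990.

\bibitem{fedopt}
S.~J. Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y,
S.~Kumar, and H.~B. McMahan.
Adaptive federated optimization.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem{su}
L.~Su, M.~Xiang, J.~Xu, and P.~Yang.
Federated learning in the presence of adversarial client unavailability:
Minimax rates.
\emph{arXiv:2305.19971}, 2023.

\bibitem{fednova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor.
Tackling the objective inconsistency problem in heterogeneous federated
optimization.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{abc}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu.
On federated averaging with partial participation under the ABC variance
condition.
\emph{arXiv:2611.14239}, 2026.

\bibitem{fedspm}
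Z.~Wang, P.~Li, G.~Yang, and Q.~Zhang.
FedSPM: Routing-enabled federated learning under dual heterogeneity via
semiparametric mixture.
\emph{arXiv:2607.04085}, 2026.

\bibitem{feddrm}
Z.~Wang, X.~Zhang, X.~Zhang, Y.~Liu, and Q.~Zhang.
Beyond aggregation: Guiding clients in heterogeneous federated learning.
In \emph{International Conference on Learning Representations}, 2026.

\bibitem{xiang}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su.
Towards bias correction of FedAvg over nonuniform and time-varying
communications.
\emph{arXiv:2306.00280}, 2023.
\end{thebibliography}

\appendix

\section{Related Work on Client Drift and EM}\label{app:related}
The only earlier proof of the theorem that we know is~\cite[App.~C.6]{fedspm}.
From it we retain the split into gradient, drift, and noise, and the final
telescoping through the bridge assumptions. The closest general analysis is that
of FedNova~\cite{fednova}, which treats a fixed objective and already writes
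local momentum as a weighted sum of gradients. FedEM~\cite{fedem} handles
objectives that change with the E-step, with plain local SGD as the solver.

Viewing a block of inner steps as one gradient step with a controlled error is
classical; see Bertsekas and Tsitsiklis~\cite{bt}. In FL, Xiang et
al.~\cite[Lemma~3]{xiang} bound the unsquared deviation of the local gradients
by the initial gradient norm when the sample is fixed during the round (see
also~\cite{su}). Inequality~\eqref{eq:drift} is a counterpart with momentum and
fresh noise. It rests on Minkowski's inequality, a familiar device in stochastic
approximation. The completed square in~\eqref{eq:square} is the usual one for
biased gradients~\cite{biased,fednova}. Lemma~\ref{lem:em} is the argument of
Dempster, Laird, and Rubin~\cite{dlr}. We claim only the combination of these
tools into a shorter proof.

\section{Convergence Proofs}\label{app:proof}
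Lemma~\ref{lem:em} relates $F$ to $f^{(t)}$, and Lemma~\ref{lem:descent} gives
descent for $\tf^{(t)}$. The bridge assumptions then join the two.

\subsection{Additional Notations}
Within round $t$ we condition on the earlier history and drop the superscript
$(t)$ from local quantities. Let $\rms{X}\coloneqq(\Ex_t\|X\|^2)^{1/2}$, which
satisfies the triangle inequality. Define
\[
u_i\coloneqq\nabla\tf_i(\phi^{(t)}),\qquad
b_{i,e}\coloneqq\nabla\tf_i(\phi_{i,e})-u_i,\qquad
N_{i,e}\coloneqq\eta\sum_{s<e}\mu_{e,s}\omega_{i,s},\qquad
\kappa\coloneqq\eta\sigma\sqrt{s_E}.
\]
The vectors $u_i$ and $u\coloneqq\sum_i\rho_iu_i=\nabla\tf^{(t)}(\phi^{(t)})$
are constant under $\Ex_t$.

\subsection{Key Lemmas}

\begin{lemma}[EM comparison]\label{lem:em}
For every $t$,
\[
\nabla_\phi F(\zeta^{(t)})=\nabla f^{(t)}(\phi^{(t)}),\qquad
F(\zeta^{(t+1)})-F(\zeta^{(t)})\le f^{(t)}(\phi^{(t+1)})-f^{(t)}(\phi^{(t)}).
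\]
\end{lemma}

\begin{proof}
Add~\eqref{eq:F} and~\eqref{eq:Q}. The term $R$ cancels, and
$\sum_cw_{ijc}^{(t)}=1$ gives
\[
F(\zeta)+Q^{(t)}(\zeta)=\sum_{i,j,c}w_{ijc}^{(t)}\log w_{ijc}(\zeta).
\]
This is largest at $\zeta=\zeta^{(t)}$, because $\log x\le x-1$ implies
$\sum_cv_c\log(v'_c/v_c)\le0$ for probability vectors $v,v'$. Its
$\phi$-gradient therefore vanishes at $\zeta^{(t)}$, which is the first claim.
Maximality also gives
$F(\zeta^{(t+1)})-F(\zeta^{(t)})\le Q^{(t)}(\zeta^{(t)})-Q^{(t)}(\zeta^{(t+1)})$.
The second claim follows since $Q_1^{(t)}+Q_3^{(t)}$ does not decrease.
\end{proof}

\begin{lemma}[Surrogate descent]\label{lem:descent}
Assumptions~\ref{as:smooth}--\ref{as:het} and~\eqref{eq:step} imply
\[
\Ex_t\bigl[\tf^{(t)}(\phi^{(t+1)})-\tf^{(t)}(\phi^{(t)})\bigr]
\le\frac{\eta a_E}{4}\bigl(V-\|u\|^2\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Local steps.}
Summing $d_{i,r}=\sum_{s\le r}\mu^{r-s}\widetilde g_{i,s}$ over $r<e$ gives, for
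$0\le e\le E$,
\begin{equation}\label{eq:unroll}
\phi^{(t)}-\phi_{i,e}=\eta\sum_{s<e}\mu_{e,s}(u_i+b_{i,s})+N_{i,e}.
\end{equation}
Since $0\le\mu_{e,s}\le\mu_{E,s}$, the weights sum to at most $a_E$, and
orthogonality of martingale differences gives $\rms{N_{i,e}}\le\kappa$. Put
$B_i\coloneqq\frac32(q\|u_i\|+L\kappa)$. If $\rms{b_{i,s}}\le B_i$ for all
$s<e$, then smoothness and the triangle inequality yield
\begin{equation}\label{eq:drift}
\rms{b_{i,e}}\le L\rms{\phi^{(t)}-\phi_{i,e}}
\le q(\|u_i\|+B_i)+L\kappa=\bigl(\tfrac23+q\bigr)B_i\le B_i.
\end{equation}
As $b_{i,0}=0$, this bound holds for every $e$ by induction.

\emph{Server step.}
Averaging~\eqref{eq:unroll} at $e=E$ gives
$\phi^{(t)}-\phi^{(t+1)}=\eta a_E(u+b)+N$, where
\[
b\coloneqq\sum_i\sum_{s<E}\frac{\rho_i\mu_{E,s}}{a_E}\,b_{i,s},\qquad
N\coloneqq\sum_i\rho_iN_{i,E}.
\]
Assumption~\ref{as:noise} gives $\Ex_tN=0$ and
$\rms{N}^2\le\kappa^2\sum_i\rho_i^2$. Since $b$ is a convex combination of the
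$b_{i,s}$,
\begin{equation}\label{eq:bias}
\rms{b}^2\le\sum_i\rho_iB_i^2
\le4q^2\sum_i\rho_i\|u_i\|^2+6L^2\kappa^2
\le\tfrac12\|u\|^2+4q^2\Gamma_0+6L^2\kappa^2.
\end{equation}
The second step is Cauchy--Schwarz,
$(x+y)^2\le(\frac14+\frac16)(4x^2+6y^2)$, with $\frac94(\frac14+\frac16)<1$. The
third uses Assumption~\ref{as:het} and~\eqref{eq:step}.

By~\eqref{eq:average}, $\tf^{(t)}$ is $L$-smooth. Applying its quadratic upper
bound with $\frac12\|x+y\|^2\le\|x\|^2+\|y\|^2$, and then $q\le\frac12$, we get
\begin{equation}\label{eq:square}
\begin{aligned}
\Ex_t\bigl[\tf^{(t)}(\phi^{(t+1)})-\tf^{(t)}(\phi^{(t)})\bigr]
&\le\eta a_E\,\Ex_t\bigl[-\langle u,u+b\rangle+q\|u+b\|^2\bigr]+L\rms{N}^2\\
&\le\frac{\eta a_E}{2}\bigl(\rms{b}^2-\|u\|^2\bigr)+L\kappa^2\sum_i\rho_i^2,
\end{aligned}
\end{equation}
because $\|u+b\|^2-2\langle u,u+b\rangle=\|b\|^2-\|u\|^2$.
Inserting~\eqref{eq:bias} gives the claim, since
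$V=8q^2\Gamma_0+12L^2\kappa^2+4L\kappa^2\sum_i\rho_i^2/(\eta a_E)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Sum the inequality of Lemma~\ref{lem:em} over $t<T$, use
$F(\zeta^{(T)})\ge F^*$, and take expectations. By Assumption~\ref{as:value} and
Lemma~\ref{lem:descent},
\[
F^*-F(\zeta^{(0)})\le\sqrt T\,\bar\delta_T
+\frac{\eta a_E}{4}\sum_{t<T}
\Bigl(V-\Ex\|\nabla\tf^{(t)}(\phi^{(t)})\|^2\Bigr).
\]
Thus $T^{-1}\sum_{t<T}\Ex\|\nabla\tf^{(t)}(\phi^{(t)})\|^2$ is at most the
bracket in~\eqref{eq:main}. The equality in Lemma~\ref{lem:em} and
Assumption~\ref{as:grad} now give~\eqref{eq:main}. The rate follows on
substituting $\eta=\Theta(1/\sqrt T)$.
\end{proof}

\end{document}
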